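# Optimal Transmit Filters under Channel Shortening Detection: The Complete Scalar Solution and the Structure and Hardness of the MIMO Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant transmit filters for intersymbol interference (ISI) channels with Gaussian inputs and a channel-shortening detector of memory $L$. Modenini, Rusek and Colavolpe found a necessary form for the optimal spectrum, with $L+1$ undetermined coefficients. We determine these coefficients. For every nonzero scalar channel with bounded frequency response, the optimal spectrum exists and is unique. It is characterized by explicit equations, which a convex program solves. For finite impulse responses with rational data, the optimal rate is computable in polynomial time. For multiple-input multiple-output (MIMO) channels, we find the form of every optimal matrix filter and decide exactly when capacity is reached. Separate detection of the eigenmodes can be strictly suboptimal. Finally, for every fixed $L\ge1$, the optimal MIMO rate is NP-hard to approximate within any additive constant, when the number of antennas and the binary-coded channel taps are part of the input.

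## I. Introduction

When the receiver is unconstrained, the best input spectrum for a Gaussian ISI channel is given by waterfilling [1]. The corresponding trellis detector [2], however, grows exponentially with the channel memory. Channel shortening, introduced by Falconer and Magee [3], limits this growth by filtering the received signal and running the trellis on a short target response. Rusek and Prlja [4] found the shortening receiver of memory $L$ that maximizes the achievable information rate for Gaussian inputs. Its information-theoretic meaning was clarified in [5], and concavity in the receiver parameters was studied in [6]. In these works the transmitter is fixed.

The transmitter was optimized by Modenini, Rusek and Colavolpe [7] (see also [8]). Their main theorem says that an optimal continuous spectrum has the form

$$|P(\omega)|^2=\max\Bigg(0,\ \frac{N_0}{|H(\omega)|}\sqrt{\sum_{\ell=-L}^{L}A_\ell e^{j\ell\omega}}-\frac{N_0}{|H(\omega)|^2}\Bigg)\tag{1}$$

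for some $A_\ell=A_{-\ell}^*$. This is a necessary condition. It does not give existence or uniqueness, and the $A_\ell$ are left to a numerical search with no guarantee of global optimality. For MIMO-ISI channels, [7] applies (1) to each eigenmode separately and reports apparent local maxima. Other transceiver designs for MIMO channel shortening appear in [9], and for broadcast channels in [10]. To our knowledge, the global solution of the problem posed in [7] has remained open.

In this paper we solve the scalar problem and show how far the solution extends. We keep the Gaussian inputs and time-invariant filters of [7].

- For scalar channels, we replace (1) by a necessary and sufficient condition with exactly one solution (Theorem 1).
- For MIMO-ISI channels, we find the form of all optimal matrix filters, without assuming that the modes are detected separately (Theorem 2).
- We characterize the channels on which memory $L$ reaches capacity (Theorem 3).
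- For finite impulse responses with rational data, the scalar problem is solvable in polynomial time. The MIMO problem with an unbounded number of antennas is NP-hard to approximate for every fixed $L\ge1$ (Theorem 4).

Several ingredients are known. For a *fixed* error weighting, the optimal power allocation and the alignment of eigenvectors come from mean-square-error design [11], [12]. For a *fixed* transmit filter, the optimal target satisfies a moment-matching condition [5, Cor. 1]. Our contribution is the joint optimization. Theorem 2 also relies on Hanselka's theorem on characteristic polynomials [13]. Precoder design was shown to be NP-hard in [14] for a different criterion, the minimum distance of a discrete signal set.

Section II describes the model, and Section III gives the optimal filter. Section IV compares its rate with capacity. Section V treats separate eigenmodes and bandlimited channels. Section VI contains the complexity results and two examples, and Section VII concludes. The proofs of the theorems are in the appendices.

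## II. Preliminaries

We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, $z=e^{-j\omega}$ and $x^+=\max(x,0)$. Logarithms are natural.

### A. System Model

Independent unit-variance complex Gaussian symbols, $N$ per channel use, pass through an $N\times N$ transmit filter $P(\omega)$ and a channel $H(\omega)$. White Gaussian noise of variance $N_0$ is added. The channel is known at both ends. We assume only that $H$ is measurable, bounded and not almost everywhere (a.e.) zero. Put $G=H^\dagger H/N_0$, with eigenvalues $g_1\ge\dots\ge g_N\ge0$. For $N=1$ we write $g=|H|^2/N_0$ and $S=|P|^2$.

The detector consists of an unconstrained front-end filter and a trellis matched to a target $G^{\rm r}(\omega)$ with taps $-L,\dots,L$. Set $W=\mathbf I+G^{\rm r}$. It ranges over the set $\mathcal W_L$ of positive semidefinite Hermitian matrix trigonometric polynomials of degree at most $L$. With the best front end, the achievable rate is [4], [5]

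$$I(P,W)=\big\langle\log\det W-\operatorname{tr}\,W(\mathbf I+P^\dagger GP)^{-1}\big\rangle+N.\tag{2}$$

This is our figure of merit, and we let $I(P)=\sup_{W\in\mathcal W_L}I(P,W)$.

For $N=1$, let $\mathcal U_L$ be the set of polynomials $U(z)=\sum_{\ell=0}^LU_\ell z^\ell$ with $U_0>0$. By the Fejér–Riesz theorem, each nonzero $W\in\mathcal W_L$ equals $|U|^2$ for some $U\in\mathcal U_L$ without zeros in $|z|<1$. Jensen's formula gives $\langle\log|U|^2\rangle\ge2\log U_0$, with equality for such $U$. Hence

$$I(P)=\max_{U\in\mathcal U_L}\Big\{2\log U_0+1-\Big\langle\frac{|U|^2}{1+gS}\Big\rangle\Big\}=-\log\min_{U_0=1}\Big\langle\frac{|U|^2}{1+gS}\Big\rangle .\tag{3}$$

The last minimum is the quantity $c$ of [7]. The maximizer in (3) is a scaled prediction-error polynomial for a positive weight. It is therefore unique and has no zeros in $|z|\le1$ [15, Ch. XI].

### B. Problem Formulation

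We seek

$$I^\star=\sup\big\{I(P):\ P\text{ measurable},\ \langle\operatorname{tr}P^\dagger P\rangle\le N\big\}\tag{4}$$

and the filters that attain it. As in [7], the length of the transmit filter is not restricted.

## III. The Optimal Transmit Filter

For $\theta>0$ and $w,g\ge0$, define

$$\sigma_\theta(w,g)=\Big(\sqrt{\frac{\theta w}{g}}-\frac1g\Big)^+,\qquad \phi(w,\gamma)=\begin{cases}w,&\gamma w\le1,\\ 2\sqrt{w/\gamma}-1/\gamma,&\gamma w>1,\end{cases}$$

with $\sigma_\theta(w,0)=0$. Elementary calculus gives

$$\min_{s\ge0}\Big\{\frac{w}{1+gs}+\frac s\theta\Big\}=\phi(w,\theta g),\quad\text{attained only at }s=\sigma_\theta(w,g).\tag{5}$$

As a function of $u\in\mathbb C$, $\phi(|u|^2,\gamma)$ is Huber's loss [16]. It is convex, continuously differentiable and strictly increasing in $|u|$. This is why the spectral factor $U$ is a better variable than the coefficients $A_\ell$.

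**Theorem 1.** *Let $N=1$ and $L\ge0$.*

*(a) There is exactly one pair $(\theta,W)$, with $\theta>0$ and $W$ a strictly positive trigonometric polynomial of degree at most $L$, such that*

$$\Big\langle\frac{e^{j\ell\omega}}{W}\Big\rangle=\Big\langle\frac{e^{j\ell\omega}}{\max(1,\sqrt{\theta gW})}\Big\rangle,\qquad \ell=0,\dots,L,\tag{6}$$

$$\langle\sigma_\theta(W,g)\rangle=1.\tag{7}$$

*A transmit filter is optimal if and only if $|P|^2=\sigma_\theta(W,g)$ a.e. The optimal target is $G^{\rm r}=W-1$, and $I^\star=\langle\log W\rangle$.*

*(b) For each $\theta>0$, the equations (6) have exactly one strictly positive solution $W$. It equals $|U|^2$, where $U$ is the unique minimizer over $\mathcal U_L$ of the convex function*

$$\Psi_\theta(U)=\langle\phi(|U|^2,\theta g)\rangle-2\log U_0 .$$

*(c) The rate $I(P)$ is a concave function of the spectrum $|P|^2$.*

The proof is in Appendix A.

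The unknown coefficients in (1) are thus given by

$$\sum_{\ell=-L}^LA_\ell e^{j\ell\omega}=\frac{\theta}{N_0}\big(1+G^{\rm r}(\omega)\big).$$

If $H$ is continuous, then so is $\sigma_\theta(W,g)$. The continuity assumed in [7] is then a consequence of optimality.

We now turn to general $N$. For a family $\mathbf w=(w_1,\dots,w_N)$ of bounded nonnegative functions, put

$$F(\mathbf w)=\inf_{s_n\ge0,\ \sum_n\langle s_n\rangle\le N}\ \sum_n\Big\langle\frac{w_n}{1+g_ns_n}\Big\rangle,\qquad J(\mathbf w)=\sum_n\langle\log w_n\rangle+N-F(\mathbf w).$$

Let $e_k(\mathbf w)$ be the $k$-th elementary symmetric function of $w_1,\dots,w_N$, with $e_0=1$. We call a continuous family $w_1\ge\dots\ge w_N\ge0$ *admissible* if $e_k(\mathbf w)$ is a trigonometric polynomial of degree at most $kL$ for $k=1,\dots,N$.

**Theorem 2.** *Let $N\ge1$ and $L\ge0$.*

*(a) The ordered eigenvalues of the members of $\mathcal W_L$ are exactly the admissible families. The supremum (4) is attained, and*

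$$I^\star=\max_{\mathbf w\ \mathrm{admissible}}J(\mathbf w).\tag{8}$$

*(b) A filter is optimal if and only if, a.e.,*

$$P=V\operatorname{diag}\Big(\sqrt{\sigma_\theta(w_n,g_n)}\Big)Q^\dagger ,\tag{9}$$

*where $\mathbf w$ attains (8) and $\theta$ satisfies $\sum_n\langle\sigma_\theta(w_n,g_n)\rangle=N$. Here $V(\omega)$ and $Q(\omega)$ are unitary, $G=V\operatorname{diag}(g_n)V^\dagger$, and $Q\operatorname{diag}(w_n)Q^\dagger\in\mathcal W_L$.*

The proof is in Appendix B.

The MIMO problem therefore reduces to the $N+N(N+1)L$ real coefficients of $e_1,\dots,e_N$. The design of [7] takes $Q=\mathbf I$ and a diagonal target. In the true optimum, the functions under the square root in (1) are the eigenvalues of a matrix polynomial, and they need not be polynomials themselves.

## IV. Interlude: When Capacity Is Reached

Let $\theta_0$ be the classical water level, defined by $\sum_n\langle(\theta_0-1/g_n)^+\rangle=N$. Put $\bar w_n=\max(1,\theta_0g_n)$. The capacity is $C=\sum_n\langle\log\bar w_n\rangle$.

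**Theorem 3.** *We have $I^\star=C$ if and only if, for each $k=1,\dots,N$, the function $e_k(\bar{\mathbf w})$ agrees a.e. with a trigonometric polynomial of degree at most $kL$.*

The proof is in Appendix C.

Consider a scalar channel with taps $h_0,\dots,h_{L_H}$ and $h_0h_{L_H}\ne0$. A trigonometric polynomial that equals $\theta_0g$ on an interval equals it everywhere. So capacity is reached exactly when $L\ge L_H$ and $\theta_0g\ge1$ at all frequencies. This sharpens the second theorem of [7]: if waterfilling leaves a band empty, no finite memory suffices.

## V. Other Applications

### A. MIMO-ISI Channels with Separate Detection of the Eigenmodes

The design of [7] uses $P=V\operatorname{diag}(\sqrt{S_n})$ and a diagonal $W$. We call this the *decoupled* problem.

**Corollary 1.** *The rate of the decoupled problem is concave in $(S_1,\dots,S_N)$ and has an a.e. unique maximizer. The maximizer is $S_n=\sigma_\theta(W_n,g_n)$, where each $W_n$ solves (6) for $g_n$ and the common $\theta$ is fixed by $\sum_n\langle S_n\rangle=N$.*

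This is proved in Appendix A together with Theorem 1. It shows that the suboptimal local maxima reported in [7] are not local maxima with respect to the spectra. For $L=0$, admissible families are constant, so the decoupled design also solves (4).

### B. Bandlimited Channels

In faster-than-Nyquist signaling over a flat band, $H$ is the indicator of an interval [7]. Theorem 1 needs neither continuity nor positivity of $|H|$, so it applies directly. The optimal spectrum is unique. It equals $(\sqrt{\theta N_0W}-N_0)^+$ in the band and zero outside.

## VI. Complexity of the Optimization and Examples

In this section the input consists of a rational $N_0$ and the taps of a finite impulse response, with rational real and imaginary parts written in binary. Its length is $\ell_{\rm in}$.

**Theorem 4.** *(a) For $N=1$, the rate $I^\star$ can be computed to within $2^{-b}$ in time polynomial in $\ell_{\rm in}$, $L$ and $b$.*

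*(b) Fix $L\ge1$ and $\varepsilon>0$. When $N$ is part of the input, it is NP-hard to approximate $I^\star$ within additive error $\ell_{\rm in}^{1-\varepsilon}$. This holds even for diagonal $H$ and $N_0=1$.*

The proof is in Appendix D. The channels used for (b) have growing dimension and a very large dynamic range. We make no hardness claim for fixed $N$ or for bounded signal-to-noise ratio.

### A. Scalar Channels without Spectral Nulls

Suppose $\inf|H|>0$. Let $\tilde U$ minimize $\langle|U|/|H|\rangle$ over $U\in\mathcal U_L$ with $U_0=1$, and let $\kappa$ be the minimum. Neither depends on $N_0$. Put $\nu=(1+N_0\langle|H|^{-2}\rangle)/\kappa$. Whenever $\nu|\tilde UH|\ge N_0$ a.e., the optimum is

$$|P|^2=\nu\frac{|\tilde U|}{|H|}-\frac{N_0}{|H|^2},\qquad I^\star=\log\Big(\frac1{N_0}+\langle|H|^{-2}\rangle\Big)-2\log\kappa .$$

Indeed, for $U_0=1$ the Cauchy–Schwarz inequality gives

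$$\Big\langle\frac{|U|^2}{1+gS}\Big\rangle\Big\langle S+\frac1g\Big\rangle\ge N_0\kappa^2,$$

and $\tilde U$ with the stated spectrum attains equality.

The condition holds for all small $N_0$, because $\tilde U$ has no zero on the unit circle. To see this, note that replacing a factor $1-\bar\zeta z$, $|\zeta|=1$, by $1-r\bar\zeta z$ with $r$ slightly below one would lower $\langle|\tilde U|/|H|\rangle$.

### B. A MIMO-ISI Channel on Which Decoupling Fails

Let $0<a<1$, $N_0\le(1-a)^2$ and

$$H=\begin{pmatrix}1&az\\ a&1\end{pmatrix},\qquad\text{so that}\qquad g_{1,2}=\frac{1+a^2\pm2a|\cos(\omega/2)|}{N_0}.$$

Since $\theta_0\ge1$, we have $\bar w_n=\theta_0g_n$. Then $e_1(\bar{\mathbf w})$ is constant and $e_2(\bar{\mathbf w})$ has degree one. By Theorem 3, the filter (9) reaches capacity with $L=1$.

The decoupled design reaches capacity only if each $\bar w_n$ is itself a trigonometric polynomial (Appendix C), and $|\cos(\omega/2)|$ is not one. It therefore falls strictly short for *every* finite memory, however large its trellises are.

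## VII. Conclusion

For Gaussian inputs, the scalar transmit filter problem under channel shortening is convex. Its optimal spectrum is unique and is determined by (6) and (7). The same holds for separately detected eigenmodes. With joint detection, the optimal MIMO filter has the form (9) and can be strictly better, but its rate is NP-hard to approximate in general. Discrete input alphabets are not covered by these results.

## Appendix A: Proof of Theorem 1

We begin with three lemmas, which are also used later. The first is a Remez-type estimate.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $e\not\equiv0$ be a nonnegative trigonometric polynomial of degree at most $d$. Let $\Gamma$ be an arc or the whole circle, and let $E\subset\Gamma$ be measurable with $|E|\ge|\Gamma|/2$. Then*

$$\log\max_\Gamma e\le c_0d+\frac1{|E|}\int_E\log e .$$

*Proof.* By the Fejér–Riesz theorem, it suffices to treat one factor $|z-\zeta|$. If $\max_\Gamma|z-\zeta|\ge2|\Gamma|$, this factor varies by at most a factor of two on $\Gamma$. Otherwise, use the fact that the part of the circle where $|z-\zeta|<r$ has length at most $2\pi r$. The mean of $(\log(|\Gamma|/|z-\zeta|))^+$ over $E$ is then at most

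$$\frac2{|\Gamma|}\int_0^\infty2\pi|\Gamma|e^{-t}\,dt=4\pi .$$

In both cases, the logarithm of the maximum exceeds the mean logarithm by at most $\log2+4\pi$. ∎

**Lemma 2.** *If all $w_n>0$ a.e., then $F(\mathbf w)$ is attained only by $s_n=\sigma_\theta(w_n,g_n)$, where $\theta$ is the unique number that gives total power $N$.*

*Proof.* Since $\sigma_\theta(w,g)\le\theta w/4$, the total power is finite and continuous in $\theta$. It vanishes for small $\theta$, increases strictly once it is positive, and is unbounded. So $\theta$ exists and is unique. Now integrate (5). ∎

**Lemma 3.** *Let $\mathbf w$ be either the ordered eigenvalues of $W\in\mathcal W_L$ or the entries of a diagonal $W\in\mathcal W_L$. In both cases, $J$ tends to $-\infty$ as $\|W\|\to\infty$ and attains its maximum. At a maximizer, all $w_n>0$ a.e. and $F(\mathbf w)=N$.*

*Proof.* For any feasible allocation, $\sum_ns_n\le2N$ on at least half of the circle. Apply Jensen's inequality and Lemma 1 to $\operatorname{tr}W$ on that set. This gives $F\ge c_1\max_\omega\operatorname{tr}W$, with $c_1>0$ independent of $W$. Since $\langle\log\det W\rangle\le N\log\max_\omega\operatorname{tr}W$, the first claim follows.

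The function $F$ is Lipschitz in $W$, and $\langle\log\det W\rangle$ is upper semicontinuous by Fatou's lemma. So the maximum is attained. At a maximizer $\det W\not\equiv0$, so all $w_n>0$ a.e. Optimality under the scaling $W\mapsto tW$ gives $F=N$. ∎

The proof of the theorem has four steps:

- $\Psi_\theta$ has a unique minimizer.
- This minimizer is characterized by (6).
- The system (6)–(7) has a solution.
- Every solution gives the unique optimal spectrum.

Write $I(S)$ for (3), and define

$$\Lambda(U,S)=\Big\langle\frac{|U|^2}{1+gS}+\frac S\theta\Big\rangle-2\log U_0 .$$

By (3) and (5),

$$\min_U\Lambda(U,S)=1-I(S)+\langle S\rangle/\theta,\qquad\min_{S\ge0}\Lambda(U,S)=\Psi_\theta(U).\tag{10}$$

The function $|u|^2/t$ is jointly convex for $t>0$, so $\Lambda$ is jointly convex. Minimization over $U$ preserves convexity, which proves (c).

**Step 1.** Since $g$ is bounded, $\langle\phi(|U|^2,\theta g)\rangle$ grows at least linearly with the coefficients of $U$. Also $\Psi_\theta\to\infty$ as $U_0\to0$. So a minimizer $U$ exists. By (10), it also minimizes $\Lambda(\cdot,S)$ for $S=\sigma_\theta(|U|^2,g)$. It is thus the maximizer in (3), and it has no zeros in $|z|\le1$.

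Let $U'$ be a second minimizer. Then $\Psi_\theta$ is constant on the segment from $U$ to $U'$. Strict convexity of $-\log$ gives $U_0'=U_0$. As the Huber loss is convex and strictly increasing in the modulus, we also get $|U+U'|=|U|+|U'|$ on the circle. Hence $U'/U$ is analytic on the closed disc and real on its boundary. It is therefore constant, and $U'=U$.

**Step 2.** Let $U\in\mathcal U_L$ have no zeros in $|z|\le1$. Put $W=|U|^2$ and $S=\sigma_\theta(W,g)$, so that $1+gS=\max(1,\sqrt{\theta gW})$. For a polynomial $D$ of degree at most $L$ with $D_0$ real, the mean value property gives $D_0/U_0=\langle D/U\rangle=\langle\bar UD/W\rangle$. Consequently, $\Psi_\theta$ and $\Lambda(\cdot,S)$ have the same derivative at $U$ in direction $D$, namely

$$\Big\langle\Big(\frac1{\max(1,\sqrt{\theta gW})}-\frac1W\Big)\,2\operatorname{Re}(\bar UD)\Big\rangle .\tag{11}$$

The map $D\mapsto2\operatorname{Re}(\bar UD)$ is injective. Indeed, if $\operatorname{Re}(D/U)=0$ on the circle, then $D/U$ is an imaginary constant, and this constant is zero because $D_0/U_0$ is real. By a dimension count, the map is onto the real trigonometric polynomials of degree at most $L$.

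So (11) vanishes for all $D$ exactly when (6) holds. By convexity, (6) holds exactly when $U$ minimizes $\Psi_\theta$. Every strictly positive $W$ has such a zero-free factor $U$, so (b) follows.

**Step 3.** For $N=1$, (2) gives $I(P,W)\le J(W)$ for all feasible $P$. Take the maximizer $W$ from Lemma 3, and $S=\sigma_\theta(W,g)$ from Lemma 2. This pair attains equality, so it is optimal. In particular $W=|U|^2$, where $U$ is the maximizer in (3) for $S$. Thus $U$ has no zeros in the closed disc and (11) vanishes. Hence (6) and (7) hold, and $I^\star=J(W)=\langle\log W\rangle$.

**Step 4.** Let $(\theta,W)$ be any solution, with associated $U$ and $S$. By Step 2, $(U,S)$ is the unique minimizer of $\Lambda$. Let $S'$ be feasible, and let $U'$ be its maximizer in (3). By (10),

$$1-I(S')+1/\theta\ \ge\ \Lambda(U',S')\ \ge\ \Lambda(U,S)\ =\ 1-I(S)+1/\theta .$$

So $I(S')\le I(S)$, with equality only if $S'=S$ a.e. Every solution therefore gives the same $S$. This $S$ determines $U$ through (3), and then (7) determines $\theta$. This proves (a). ∎

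For Corollary 1, replace $\Lambda$ and $\Psi_\theta$ by their sums over the modes, with a common $\theta$. Steps 1 and 2 apply to each mode. Step 3 uses the diagonal case of Lemma 3. Step 4 is unchanged, with total power $N$ in place of one.

## Appendix B: Proof of Theorem 2

**Admissible families.** If $W\in\mathcal W_L$, then $e_k$ is the sum of its principal $k\times k$ minors, so it has degree at most $kL$.

For the converse we use Hanselka's theorem [13, Thm. 1]. It states that if $f\in\mathbb R[x,t]$ is monic in $t$ and has only real roots for every real $x$, then $f=\det(t\mathbf I-M(x))$ for a real symmetric polynomial matrix $M$.

Put $x=\tan(\omega/2)$. The real trigonometric polynomials of degree at most $d$ are exactly the functions $p(x)/(1+x^2)^d$ with $p$ real and $\deg p\le2d$. So for an admissible family,

$$f(x,t)=\prod_n\big(t-(1+x^2)^Lw_n\big)$$

is a polynomial to which the theorem applies. The eigenvalues of the symmetric matrix $M(x)$ are $O(x^{2L})$, so its entries have degree at most $2L$. Then $W=M(x)/(1+x^2)^L$ lies in $\mathcal W_L$ and has eigenvalues $w_n$.

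**The optimal value.** We use the following trace inequality [17]. Let $A$ and $B$ be Hermitian, with eigenvalues $a_n$ in nonincreasing order and $b_n$ in nondecreasing order. Then $\operatorname{tr}AB\ge\sum_na_nb_n$. Equality holds if and only if one unitary matrix diagonalizes both in these orders.

The matrices $X=P^\dagger GP$ and $Y=G^{1/2}PP^\dagger G^{1/2}$ have the same eigenvalues $x_1\ge\dots\ge x_N$, and $x_n=0$ whenever $g_n=0$. Set $s_n=x_n/g_n$, with $s_n=0$ if $g_n=0$. Let $G^+$ be the pseudoinverse of $G$. The trace inequality, applied in the second case on the range of $G$, gives

$$\operatorname{tr}W(\mathbf I+X)^{-1}\ge\sum_n\frac{w_n}{1+g_ns_n},\qquad\operatorname{tr}PP^\dagger\ge\operatorname{tr}G^+Y\ge\sum_ns_n .\tag{12}$$

Hence $I(P,W)\le J(\mathbf w)$ for every feasible $P$. For a maximizing $\mathbf w$, which exists by Lemma 3, the filter (9) attains equality by Lemma 2. Here $V$ and $Q$ can be chosen measurable. This proves (a) and the "if" part of (b).

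**Necessity of (9).** Let $P$ be optimal. The function $I(P,\cdot)$ is upper semicontinuous and bounded above by $J$, so by Lemma 3 it has a maximizer $W$. The eigenvalues $\mathbf w$ of $W$ attain (8). By Lemma 2, $s_n=\sigma_\theta(w_n,g_n)$ with total power $N$, and all inequalities in (12) are equalities a.e.

It follows that the columns of $P$ lie in the range of $G$. It also follows that there are ordered eigenbases $Q$ of $W$ and $V$ of $G$ with

$$Q^\dagger XQ=V^\dagger YV=\Delta:=\operatorname{diag}(x_n).$$

The matrix $Z=V^\dagger G^{1/2}PQ$ satisfies $Z^\dagger Z=ZZ^\dagger=\Delta$. So $Z=\Delta^{1/2}\Omega$, where $\Omega$ is unitary, commutes with $\Delta$, and is the identity on $\ker\Delta$.

Now $x_n=(\sqrt{\theta g_nw_n}-1)^+$, and both $g_n$ and $w_n$ are nonincreasing in $n$. Thus $x_n=x_m>0$ forces $w_n=w_m$. Hence $Q\Omega^\dagger$ is again an ordered eigenbasis of $W$, and (9) holds with it in place of $Q$. ∎

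## Appendix C: Proof of Theorem 3

Let $\mathbf w$ attain (8), and let $s_n$ be its allocation from Lemma 2. Since $\log t+1-t\le0$,

$$I^\star=\sum_n\Big\langle\log w_n+1-\frac{w_n}{1+g_ns_n}\Big\rangle\le\sum_n\langle\log(1+g_ns_n)\rangle\le C .$$

The second inequality is tight only for the waterfilling allocation. The first is tight only if $w_n=1+g_ns_n$ a.e. So $I^\star=C$ forces $\mathbf w=\bar{\mathbf w}$ a.e.

Conversely, suppose the stated condition holds. Having only real nonnegative roots is preserved under limits, so $\bar{\mathbf w}$ agrees a.e. with an admissible family. The waterfilling allocation then gives $J(\bar{\mathbf w})\ge C$. ∎

The same argument with diagonal $W$ shows that the decoupled design reaches $C$ exactly when each $\bar w_n$ is a.e. a trigonometric polynomial of degree at most $L$.

## Appendix D: Proof of Theorem 4

### Part (a)

By (3), $e^{-I^\star}$ is the minimum of $F(|U|^2)$ over $U_0=1$. This function of $U$ is convex, being a partial minimum of a jointly convex function. Its minimum is at least $1/(1+\max g)$, so polynomially many bits of absolute accuracy suffice. The minimizer has no zeros in the disc, so its coefficients are bounded by $2^L$.

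The ellipsoid method minimizes a convex function over a ball in oracle-polynomial time, given approximate function values [18, Thm. 4.3.13]. It remains to evaluate $F(W)$ for rational $W=|U|^2$.

By (5) and Lemma 2,

$$F(W)=\max_{0<\lambda\le\max(gW)}\big\{\langle\phi(W,g/\lambda)\rangle-\lambda\big\}.$$

The integral is concave and nondecreasing in $\lambda$. Ternary search therefore reduces the task to polynomially many evaluations of the integral, each to polynomially many bits.

The integrand lies between $0$ and $W$. It equals either $W$ or $2\sqrt{\lambda W/g}-\lambda/g$, and it switches only at zeros of $gW-\lambda$. If $gW-\lambda\equiv0$, the integrand is $W$. Otherwise, approximate the complex zeros of the Laurent polynomials $W$, $g$ and $gW-\lambda$, and discard exponentially short arcs near them.

Divide the rest of the circle into polynomially many arcs of dyadically graded lengths. Choose them so that the disc around the midpoint of each arc, of radius four times its length, contains neither a zero nor the origin. On the disc of half that radius, the relevant expression is analytic and bounded by $2^{\rm poly}$. Its Taylor series thus converges geometrically on the arc. Integrating polynomially many terms gives the required accuracy. ∎

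### Part (b)

The idea is that $e_k$ can be small at no more than $kL$ well-separated frequencies, while Newton's inequalities couple $e_{k-1}$, $e_k$ and $e_{k+1}$. Together these constraints can encode a Boolean formula. The proof has four steps:

- Encode the formula by integer sequences.
- Build a channel from these sequences.
- Bound $I^\star$ from above when the formula is unsatisfiable.
- Bound $I^\star$ from below when it is satisfiable.

**Step 1: Encoding.** Satisfiability is NP-complete for formulas in conjunctive normal form in which each variable occurs at most three times [19]. After eliminating variables that occur with only one sign, each literal occurs at most twice. Take such a formula, with variables $X_1,\dots,X_n$ and $r\ge1$ clauses. Put $N=7n+r$.

Variable $X_i$ gets the *center* $v_i=4n+3i-1$ and the *triple* $(v_i-1,v_i,v_i+1)$. The triples partition $\{4n+1,\dots,7n\}$. Clause $c$ gets the index $t_c=7n+c$. Define the nondecreasing sequence

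$$m_k=\begin{cases}k,&0\le k\le4n,\\ v_i+1,&k\text{ in the }i\text{-th triple},\\ k+1,&7n<k\le N.\end{cases}$$

We define $2N+2$ integer sequences $(\pi_0,\dots,\pi_N)$, called *profiles*.

1. There are $N+1$ *ordinary* profiles. The $p$-th is *active* at $k$ if $p\le m_k$. While it is inactive, $\pi_k=2(k-4n)^+$. While it is active, $\pi_k=0$ at centers and $\pi_k=-1$ elsewhere, except as in item 2.
2. The first $4n$ ordinary profiles are assigned to the literals, two to each. Every occurrence of a literal in a clause gets its own profile. On the $i$-th triple, the profiles of $X_i$ take the values $(1,0,-1)$, and those of $\neg X_i$ take $(-1,0,1)$. A profile used in clause $c$ has $\pi_{t_c}=0$.
3. There are $N+1$ *anchors*, each with $\pi_k=2(\min(k,t_1)-4n)^+$.

Every profile has $\pi_0=0$ and $-1\le\pi_k\le2N-8$. Every profile is also concave at each center $v$, meaning that $\pi_{v-1}+\pi_{v+1}\le2\pi_v$.

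For a real sequence $\eta$ with $\eta_0=0$, define the *excess* of a profile at $k$ by

$$x_k=\max_{0\le i\le k}(\pi_i-\eta_i)-(\pi_k-\eta_k)\ \ge0 .$$

**Lemma 4.** *Suppose that $\eta$ is concave at each center and $\eta_N\ge-1/5$. Suppose also that, for each $k\ge1$, at most $k$ profiles have $x_k>1/5$. Then the formula is satisfiable.*

*Proof.* A profile with $x_k\le1/5$ satisfies

$$\eta_k-\pi_k\le\eta_i-\pi_i+1/5\qquad\text{for all }i\le k.\tag{13}$$

Some anchor satisfies (13) at $k=N$. Hence $\eta_{t_c}\ge-2/5$ for every clause $c$.

At a center $v$, one of the $v+1$ active profiles satisfies (13). Taking $i=0$ gives $\eta_v\le1/5$. By concavity, $\eta_{v-1}$ and $\eta_{v+1}$ cannot both be at least $2/5$. Declare $X_i$ true exactly when $\eta_{v_i-1}\ge2/5$.

At $t=t_c$, one of the $t+1$ active profiles satisfies (13). Taking $i=0$ gives $\pi_t\ge-3/5$, so this profile belongs to a literal of clause $c$. Let $a$ be the index in the triple of that literal where $\pi_a=1$. Taking $i=a$ gives $\eta_a\ge\eta_t+4/5\ge2/5$. So the literal is true. ∎

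**Step 2: The channel.** Let $R=2^T$, where the integer $T$ will be a large power of $N$. We write $A\lesssim B$ if $A\le2^{{\rm poly}(N)}B$, with a polynomial that may depend on $L$ but not on $T$. We write $A\asymp B$ if this holds in both directions.

Take the $M=(2N+2)L$ *nodes* $\zeta=(m+j)/(m-j)$, $m=1,\dots,M$. They lie on the unit circle at mutual distance at least $M^{-2}$. Assign each profile to $L$ nodes.

Define $d_N=10N^2$. For $1\le k<N$, put $d_k=d_{k+1}$ if $k$ is a center, and $d_k=d_{k+1}+5N$ otherwise. Let $\beta_k=d_1+\dots+d_k$, with $\beta_0=0$. Then $\beta$ is linear on each triple, and $10N^2\le d_k\le15N^2$.

For a node $\zeta$ with profile $\pi$, set

$$\gamma_{k,\zeta}=d_k+\pi_k-\pi_{k-1},\qquad K=20N^2,\qquad\delta_{k,\zeta}=R^{\gamma_{k,\zeta}-K}.$$

Then $K/3\le\gamma_{k,\zeta}<K$. Moreover, $\gamma_{k,\zeta}$ and $\delta_{k,\zeta}$ are nonincreasing in $k$. At centers this follows from the concavity of $\pi$, and elsewhere from the drop of $5N$ in $d_k$.

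For $0<\delta\le1$, let $h_{\zeta,\delta}(z)=1-(1-\delta)\bar\zeta z$. On the circle, $|h_{\zeta,\delta}|^2=\delta^2+(1-\delta)|z-\zeta|^2$, so

$$\tfrac13\big(|z-\zeta|+\delta\big)\le|h_{\zeta,\delta}(z)|\le|z-\zeta|+\delta .$$

The channel is $H=\operatorname{diag}(H_1,\dots,H_N)$ with $N_0=1$, where

$$H_k=R^K\prod_\zeta h_{\zeta,\delta_{k,\zeta}}^2 .$$

Its taps are rational and can be computed in time polynomial in $N$ and $T$. Also $\ell_{\rm in}\le{\rm poly}(N)\,T$. If $\zeta$ is the node nearest to $z$ and $\rho=|z-\zeta|$, then

$$|H_k(z)|\asymp R^K(\rho+\delta_{k,\zeta})^2.\tag{14}$$

**Step 3: Unsatisfiable formulas.** Let $\mathbf w$ attain (8), with allocation $s_k$, and write $e_k=e_k(\mathbf w)$. Define $\eta$ by

$$\langle\log e_k\rangle=2(\beta_k+\eta_k)\log R .$$

By Lemma 3, $F(\mathbf w)=N$, so $I^\star=2(\beta_N+\eta_N)\log R$. Newton's inequalities give $e_k^2\ge e_{k-1}e_{k+1}$, so $\eta$ is concave at each center.

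Fix a node $\zeta$ and drop it from the subscripts. Let $\Gamma_k$ be the arc centered at $\zeta$ of normalized measure $\delta_k$. These arcs are nested and shrink as $k$ grows.

Since $g_k\le\max_{l\ge k}|H_l|^2$, and $\delta_l\le\delta_k$ for $l\ge k$, we have $g_k\lesssim R^{2K}\delta_k^4$ on $\Gamma_k$. By Markov's inequality, both $s_k$ and $w_k/(1+g_ks_k)$ are at most $4N/\delta_k$ on at least half of $\Gamma_k$. On that half,

$$w_k\lesssim\delta_k^{-1}\big(1+R^{2K}\delta_k^3\big)\lesssim R^{2K}\delta_k^2=R^{2\gamma_k},$$

because $R^{2K}\delta_k^3=R^{3\gamma_k-K}\ge1$.

We also have $e_k\le2^Nw_1\cdots w_k\le2^Nw_ke_{k-1}$. With $\Gamma_0$ the whole circle, Lemma 1 therefore gives

$$\max_{\Gamma_k}e_k\lesssim R^{2\gamma_k}\max_{\Gamma_{k-1}}e_{k-1}.$$

Iterate this from an index $i\le k$ that maximizes $\pi_i-\eta_i$. Lemma 1 on the whole circle gives $\max e_i\lesssim R^{2(\beta_i+\eta_i)}$. We obtain

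$$e_k(\zeta)\lesssim R^{2(\beta_k+\pi_k-\pi_i+\eta_i)}=R^{2(\beta_k+\eta_k-x_k)}.\tag{15}$$

Suppose that $k+1$ profiles had $x_k>1/5$. They occupy at least $kL+1$ nodes. Write $e_k=|q|^2$ with $\deg q\le kL$. Lagrange interpolation of $q$ at these nodes, together with (15), gives

$$\max e_k\lesssim R^{2(\beta_k+\eta_k-1/5)}.$$

For $T$ above a fixed polynomial in $N$, this contradicts $\max e_k\ge\exp\langle\log e_k\rangle$.

Thus, for each $k\ge1$, at most $k$ profiles have $x_k>1/5$. If the formula is unsatisfiable, Lemma 4 forces $\eta_N<-1/5$, and so

$$I^\star\le2\beta_N\log R-\tfrac25\log R.\tag{16}$$

**Step 4: Satisfiable formulas.** Fix a satisfying assignment. On each triple, let $\eta$ equal the profile of the true literal, and let $\eta=0$ elsewhere. The excesses are integers in $[0,2N]$ and have the following properties.

- Anchors and inactive profiles have excess zero, since $\pi-\eta$ is nondecreasing up to the index considered.
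- A profile of a true literal satisfies $\pi\le\eta$ throughout. Its excess is zero on its own triple and at its clause.
- A profile of a false literal satisfies $\pi\le\eta$ before its own triple. On that triple its excess is $(2,0,0)$ if the literal is $\neg X_i$, and $(0,2,4)$ if it is $X_i$. We call the last case *exceptional*.
- Any other active profile has $\pi-\eta\le0$ on the triple, with equality at the center $v$. Its running maximum is constant there, so $x_v\le x_{v\pm1}$.

In particular, $x_v\le x_{v\pm1}$ in every case except the exceptional one.

For each node, let $f_{k,\zeta}=h_{\zeta,\delta}$ with $\delta=R^{-x_k}$. This factor equals $1$ if $x_k=0$. In the exceptional case, at $k=v+1$, take instead $f_{v+1,\zeta}=f_{v,\zeta}^2$. Define

$$q_k=R^{\beta_k+\eta_k}\prod_\zeta f_{k,\zeta},\qquad\text{so that }q_0=1 .$$

*Degrees.* We claim that $\deg q_k\le kL$.

- For $k\le4n$, only $k$ profiles are active.
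- On a triple, $v+1$ profiles are active and two of them have excess zero. This gives degree at most $(v-1)L$ at $v-1$ and at $v$. At $v+1$, the exceptional factors add at most $2L$.
- At a clause index $t$, one of the $t+1$ active profiles has excess zero.

*Sizes.* Only the factor at the nearest node can be small. Hence, on the circle,

$$R^{\beta_k+\eta_k-2N}\lesssim|q_k|\lesssim R^{\beta_k+\eta_k}.\tag{17}$$

Within distance $R^{-2N}$ of a node, $|q_k|\asymp R^{\beta_k+\eta_k-x_k}$, where $x_k$ is the excess of the profile of that node.

*Log-concavity.* We claim that $|q_k|^2\gtrsim|q_{k-1}q_{k+1}|$ for $1\le k<N$. If $k$ is not a center, (17) shows that the ratio is $\gtrsim R^{5N-4-4N}\ge1$. At a center $v$, the powers of $R$ cancel, and we compare the factors node by node. If $x_v\le x_{v\pm1}$, then $|f_{v\pm1,\zeta}|\le3|f_{v,\zeta}|$. In the exceptional case, $f_{v-1,\zeta}f_{v+1,\zeta}=f_{v,\zeta}^2$ exactly.

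*The target.* For a suitable $D=2^{{\rm poly}(N)}$, the positive functions $e_k=D^{-k^2}|q_k|^2$ therefore satisfy $e_k^2>4e_{k-1}e_{k+1}$. A polynomial whose positive coefficients obey these inequalities has only real roots [20]. Thus

$$\sum_ke_kt^{N-k}=\prod_k(t+w_k)$$

for an admissible family $\mathbf w$. By Theorem 2(a), $\mathbf w$ is the eigenvalue family of some $W=Q\operatorname{diag}(w_k)Q^\dagger\in\mathcal W_L$. Since $e_k\asymp w_1\cdots w_k$, we have $\sqrt{w_k}\asymp|q_k/q_{k-1}|$.

*The power.* We show that $\langle\sqrt{w_k}/|H_k|\rangle\lesssim1$. Let $\zeta$ be the nearest node, at distance $\rho$. The definition of the excess gives

$$x_k-x_{k-1}\ge(\eta_k-\eta_{k-1})-(\pi_k-\pi_{k-1}).$$

So for $\rho\le R^{-2N}$ we have $\sqrt{w_k}\lesssim R^{\gamma_{k,\zeta}}$. By (14), the integrand is then $\lesssim\delta_{k,\zeta}/(\rho+\delta_{k,\zeta})^2$, whose integral is bounded. For $\rho>R^{-2N}$, (14) and (17) bound the integrand by $\lesssim R^{d_k+2+6N-K}\le1$.

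*The rate.* Choose $\kappa=2^{{\rm poly}(N)}$ with $\langle\sqrt{w_k}/|H_k|\rangle\le\kappa$ for all $k$. Put

$$s_k=\frac{\sqrt{w_k}}{\kappa|H_k|},\qquad P=\operatorname{diag}(\sqrt{s_k})\,Q^\dagger .$$

This filter is feasible, and

$$\big\langle\operatorname{tr}W(\mathbf I+P^\dagger GP)^{-1}\big\rangle\le\sum_k\Big\langle\frac{w_k}{|H_k|^2s_k}\Big\rangle\le N\kappa^2 .$$

The polynomial $q_N$ has no zeros in the disc, and $q_N(0)=R^{\beta_N}$. Using $W/\kappa^2$ in (2), we get

$$I^\star\ge\langle\log e_N\rangle-2N\log\kappa\ge2\beta_N\log R-{\rm poly}(N).\tag{18}$$

The bounds (16) and (18) differ by $\tfrac25T\log2-{\rm poly}(N)$, while $\ell_{\rm in}\le{\rm poly}(N)\,T$. Let $T$ be a sufficiently large power of $N$, depending only on $L$ and $\varepsilon$. The difference then exceeds $3\ell_{\rm in}^{1-\varepsilon}$. An approximation of $I^\star$ within $\ell_{\rm in}^{1-\varepsilon}$ therefore decides satisfiability. ∎

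## References

[1] W. Hirt, "Capacity and information rates of discrete-time channels with memory," Ph.D. dissertation, ETH Zurich, 1988.

[2] G. D. Forney, Jr., "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] D. D. Falconer and F. R. Magee, "Adaptive channel memory truncation for maximum likelihood sequence estimation," *Bell Syst. Tech. J.*, vol. 52, 1973.

[4] F. Rusek and A. Prlja, "Optimal channel shortening for MIMO and ISI channels," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[5] F. Rusek and O. Edfors, "An information theoretic characterization of channel shortening receivers," arXiv:1402.7258.

[6] S. Hu and F. Rusek, "On the design of channel shortening demodulators for iterative receivers in MIMO and ISI channels," arXiv:1506.07331.

[7] A. Modenini, F. Rusek, and G. Colavolpe, "Optimal transmit filters for ISI channels under channel shortening detection," *IEEE Trans. Commun.*, vol. 61, 2013; arXiv:1310.6265.

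[8] A. Modenini, "Advanced transceivers for spectrally-efficient communications," Ph.D. dissertation, arXiv:1406.5685.

[9] C. Toker, S. Lambotharan, and J. A. Chambers, "Joint transceiver design for MIMO channel shortening," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[10] S. Hu, X. Gao, and F. Rusek, "Linear precoder design for MIMO-ISI broadcasting channels under channel shortening detection," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[11] T. Berger and D. W. Tufts, "Optimum pulse amplitude modulation, Part I," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[12] H. Sampath, P. Stoica, and A. Paulraj, "Generalized linear precoder and decoder design for MIMO channels using the weighted MMSE criterion," *IEEE Trans. Commun.*, vol. 49, 2001.

[13] C. Hanselka, "Characteristic polynomials of symmetric matrices over the univariate polynomial ring," *J. Algebra*, vol. 487, 2017; arXiv:1610.06634.

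[14] M. Payaró and D. P. Palomar, "On optimal precoding in linear vector Gaussian channels with arbitrary input distribution," arXiv:0904.4900.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[16] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[17] A. S. Lewis, "Convex analysis on the Hermitian matrices," *SIAM J. Optim.*, vol. 6, 1996.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, 1984.

[20] D. C. Kurtz, "A sufficient condition for all the roots of a polynomial to be real," *Amer. Math. Monthly*, vol. 99, 1992.
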